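# Universality of Generative Bayesian Models: Online Performance and Exponential Family Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A logistic model is a pair of exponential family distributions, but Bayesian logistic regression ignores the distribution of the features. We study Bayesian predictors that model it, under log loss, on a countable feature space, and against arbitrary data. We prove two main results. First, for every online learner there is a prior on i.i.d. sources whose loss on every sequence is at most four times the learner's loss on the worst reordering of that sequence, plus an arbitrarily small constant. No factor below two is possible. With finitely many labels, a related prior has sublinear regret whenever any learner does, and logarithmic regret whenever any learner does. Second, for binary logistic classes with bounded scores and a given horizon, both regret statements hold with a prior supported on two-class exponential family models. Modeling the features is necessary: on one logistic class such a prior has logarithmic regret, while every prior that makes the classifier independent of the feature distribution has linear regret. We make no claim of computational efficiency, and our bounds weaken polynomial rates, with $\sqrt T$ becoming $T^{2/3}$ in the first result.

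## 1 Introduction

Banerjee [1] proved two facts about logistic regression. The first is that the log-odds are affine exactly when the class conditional distributions lie in a common exponential family, whose base measure is arbitrary. The second is that Bayesian logistic regression with a standard Gaussian prior satisfies

$$L_{BLR}(S)\le 2L_w(S)+\|w\|^2/2$$

for every weight vector $w$ and every sequence $S$ of examples with unit Euclidean norm. Thus a predictor derived from a statistical model keeps a guarantee when the data come from an adversary.

This raises a general question. If some algorithm achieves a relative loss bound, can Bayes' rule achieve it too? The analogous universality of mirror descent is known for a wide class of convex problems [19]. For Bayes' rule, guarantees have been proved for particular models and priors [1, 4, 6, 8].

Banerjee's first fact suggests where to look. A complete statistical model specifies both a classifier and a feature distribution. A *discriminative* prior makes the two independent, so that the feature distribution cancels from every prediction. A *generative* prior may couple them. Against an adversary the coupling seems useless, since the features have no distribution to learn. We show that it is what makes Bayes' rule universal. Throughout, the loss is the log loss and the feature space is countable.

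Our first main result applies to arbitrary learners. Every loss bound that does not depend on the order of the examples, and that some learner achieves, is achieved by a generative prior up to a factor of four and an arbitrarily small additive constant (Theorem 1). The same prior works for all sequence lengths. We also prove an additive version. If a class with $K$ labels has minimax regret $R_T$, then for every $m$ and $\varepsilon>0$ some generative prior has regret at most

$$R_{mT}+(K-1)T/m+\varepsilon$$

at horizon $T$ (Theorem 2). So a class with finitely many labels is learnable online if and only if Bayes' rule learns it under some prior on i.i.d. sources.

The priors in these theorems may leave the model class. Our second main result shows that, for binary logistic classes with bounded scores and a given horizon, exponential family models suffice (Theorems 3 and 4). The set of comparison weights is arbitrary and the bounds have no explicit dependence on the dimension.

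Two lower bounds complete the analysis. For discriminative priors, no constant can replace four, and regret can be linear where a generative prior has logarithmic regret (Theorem 5). For generative priors, no constant below two can replace four (Theorem 6).

Section 2 fixes notation. Section 3 treats arbitrary learners and classes, and Section 4 treats logistic models. Section 5 discusses the two lower bounds, and Section 6 concludes.

## 2 Background

**2.1 Online Prediction.** The feature space $\mathcal X$ and the label space $\mathcal Y$ are countable. For example, $\mathcal X$ may consist of rational vectors, and $\mathcal Y$ of the label sequences of a conditional random field.

In round $t$, a learner $Q$ sees the past examples $S_{t-1}$ and a feature $x_t$, and announces a distribution $q_t$ on $\mathcal Y$. For $S=S_n=((x_1,y_1),\dots,(x_n,y_n))$, write

$$Q(S)=\prod_{t\le n}q_t(y_t),\qquad L_Q(S)=-\log Q(S).$$

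Let $\bar L_Q(S)$ be the maximum of $L_Q$ over all reorderings of $S$.

A conditional model $f$ assigns a distribution $f(\cdot|x)$ to each feature. Put $f(S)=\prod_t f(y_t|x_t)$ and $L_f(S)=-\log f(S)$. Since $L_f$ ignores the order of the examples, any guarantee of the form $L_Q\le aL_f+b(f)$ that holds on all sequences also holds for $\bar L_Q$.

The *regret* of $Q$ against a class $\mathcal F$ at horizon $T$ is the supremum of $L_Q(S)-L_f(S)$ over sequences of length at most $T$ and models $f\in\mathcal F$ with $f(S)>0$. The *minimax regret* $R_T$ is its infimum over learners.

**2.2 Discriminative and Generative Priors.** A *source* is a pair $(\mu,f)$, where $\mu$ is a distribution on $\mathcal X$. It generates i.i.d. examples with probabilities $\mu(x)f(y|x)$. Only the values of $f$ on the support of $\mu$ matter.

A *generative prior* $\Pi$ is a probability measure on sources. It predicts by Bayes' rule:

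$$q_t(y)=\frac{\int \mu(x_1)\cdots\mu(x_t)\,f(S_{t-1})\,f(y|x_t)\,d\Pi}{\int \mu(x_1)\cdots\mu(x_t)\,f(S_{t-1})\,d\Pi}.\tag{2.1}$$

We write $L_\Pi$ for its loss, and count the loss as infinite if a denominator vanishes. The predictor is charged only for the labels.

The prior is *discriminative* if $\mu$ and $f$ are independent [9, 17]. The factors involving $\mu$ then cancel. If $P$ is the law of $f$, the loss is $-\log\int f(S)\,dP$ whenever the predictions are defined.

**2.3 Logistic Sources.** Let $\mathcal Y=\{-1,+1\}$, let $\mathcal X$ lie in a real vector space, and put $\sigma(u)=1/(1+e^{-u})$. A source is *logistic* if $f(y|x)=\sigma(y\langle w,x\rangle)$ for a linear functional $w$. An intercept can be included as a constant feature. For such a source,

$$\mu(x)f(y|x)=p_0(x)\,e^{y\langle w,x\rangle/2},\qquad p_0(x)=\frac{\mu(x)}{2\cosh(\langle w,x\rangle/2)}.$$

The class conditionals therefore have natural parameters $\pm w/2$ in the exponential family with base measure $p_0$. A prior on logistic sources is a prior on the two-class exponential family models of [1].

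## 3 Generative Priors and Online Learners

Without features, Bayesian mixtures attain the minimax asymptotic expected loss for arbitrary sets of processes [16]. With adversarial features, the general methods take a different form. One averages experts whose predictions depend on the history [2, 22]. Another computes the minimax strategy by backward induction [10]. Neither is presented as posterior inference about an i.i.d. source. Priors that depend on the features have been studied in semi-supervised learning [9, 17], and in online learning when the features are known in advance [13]. Here the prior is fixed before any feature is seen.

**3.1 Priors Indexed by the Support.** For each nonempty finite $A\subset\mathcal X$, let $\pi_A$ be a measure of mass at most one on conditional models on $A$. Fix $r\ge0$ and numbers $r_A(x)\in[0,r]$ for $x\in A$. For a sequence $S$ with features in $A$, define

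$$Z_A(S)=\int f(S)\,d\pi_A(f),\qquad \tilde Z_A(S)=Z_A(S)\exp\Big(\sum_{(x,y)\in S}r_A(x)\Big).$$

Sums over $S$ count multiplicities. We call the family *monotone* if

$$\tilde Z_{A\cup\{x\}}(S)\le \tilde Z_A(S)\tag{3.2}$$

for all such $A$ and $S$ and all $x\in\mathcal X$. In this section $r=0$, and (3.2) says that a new unlabeled feature cannot raise the marginal likelihood of the old labels. The corrections $r_A$ are needed in Section 4. Write $A_t=\{x_1,\dots,x_t\}$.

**Lemma 1** *Given a monotone family, a horizon $T$ and $\varepsilon>0$, there is a generative prior $\Pi$, with conditional models drawn from the measures $\pi_A$, such that every sequence of length $1\le n\le T$ satisfies*

$$L_\Pi(S_n)\le-\log\tilde Z_{A_n}(S_n)+rn+\varepsilon .$$

*If $r=0$, the prior does not depend on $T$.*

*Proof.* Fix a strictly positive probability vector $\nu$ on $\mathcal X$. Put $\theta=\min\{1,\varepsilon e^{-rT}/7\}$ and

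$$\omega(A)=\frac{\theta^{|A|}}{((|A|-1)!)^3}\prod_{x\in A}\nu(x).$$

Let $\mathrm{Dir}_A$ be the Dirichlet law on distributions on $A$ with all parameters equal to $2$. Choosing a support and then a Dirichlet distribution on it is the construction of [7]. We let the support determine the law of $f$ as well:

$$\Pi\ \propto\ \sum_A\omega(A)\,\mathrm{Dir}_A\otimes\pi_A .$$

The total mass is at most $\prod_x(1+\nu(x))\le e$. We may assume $\tilde Z_{A_n}(S_n)>0$. Then the total mass is positive, and by (3.2) so are all the $Z_{A_t}(S_t)$.

Fix a round $t$. Let $k=|A_t|$, and let $n_x$ count the occurrences of $x$ up to this round. Only sets $A\supseteq A_t$ contribute to (2.1). For these,

$$D_A:=\int\mu(x_1)\cdots\mu(x_t)\,d\mathrm{Dir}_A=\frac{(2|A|-1)!}{(2|A|+t-1)!}\prod_{x\in A_t}(n_x+1)!\,.$$

If $A\supsetneq A_t$, then

$$\frac{D_A}{D_{A_t}}\le\frac{2k(2k+1)}{(2k+t)(2k+t+1)},\qquad \frac{\omega(A)}{\omega(A_t)}\le\frac{\theta}{k^3}\prod_{x\in A\setminus A_t}\nu(x).$$

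Monotonicity also gives $Z_A(S_{t-1})\le e^{rT}Z_{A_t}(S_{t-1})$. The products over $A\setminus A_t$ sum to at most $e-1<2$. Keeping only $A=A_t$ in the numerator of (2.1), we obtain

$$q_t(y_t)\ge\frac{Z_{A_t}(S_t)}{(1+\delta_{k,t})\,Z_{A_t}(S_{t-1})},\qquad \delta_{k,t}=\frac{2\theta e^{rT}}{k^3}\cdot\frac{2k(2k+1)}{(2k+t)(2k+t+1)} .$$

Hence

$$-\log q_t(y_t)\le\log\tilde Z_{A_t}(S_{t-1})-\log\tilde Z_{A_t}(S_t)+r+\delta_{k,t}.$$

The first term is at most $0$ for $t=1$, and at most $\log\tilde Z_{A_{t-1}}(S_{t-1})$ for $t>1$. So the sum over $t$ telescopes. Finally,

$$\sum_{k,t\ge1}\delta_{k,t}=4\theta e^{rT}\sum_{k\ge1}k^{-2}\le\varepsilon.\qquad∎$$

To build monotone families, we first remove the learner's dependence on order. Put

$$c(S)=e^{-\bar L_Q(S)},$$

the smallest probability that $Q$ gives to an ordering of $S$. This is a function of the multiset $S$, with $c(\emptyset)=1$. For every $x$,

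$$\sum_y c\big(S+(x,y)\big)\le c(S).\tag{3.3}$$

Indeed, append $(x,y)$ to an ordering of $S$ that attains the minimum. Each resulting probability is at least $c(S+(x,y))$, and these probabilities sum to $c(S)$. In particular, adding examples cannot increase $c$. The contextual Shtarkov sums of [10] satisfy an inequality of the same form.

Both constructions below attach imaginary labels to the features, an idea also used in expected-posterior priors [12]. Each $x\in A$ receives a symbol $\tau_x$, which specifies finitely many imaginary labels at $x$ and a distribution $f_\tau(\cdot|x)$. Let $S_\tau$ be the resulting multiset of imaginary examples. Suppose that nonnegative weights satisfy

$$W(\emptyset)=1,\qquad \sum_{\tau_x}W(\tau,\tau_x)\le W(\tau)\tag{3.4}$$

whenever an assignment $\tau$ is extended to a new feature $x$. Then $\pi_A=\sum_\tau W(\tau)\delta_{f_\tau}$ is a monotone family with $r=0$, because extending $\tau$ does not change $f_\tau$ on $A$.

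**3.2 Relative Loss Bounds.** We now show that a generative prior can imitate any learner.

**Theorem 1** *Let $\mathcal X$ and $\mathcal Y$ be countable. For every learner $Q$ and every $\varepsilon>0$, there is a generative prior $\Pi$ such that every finite sequence $S$ satisfies*

$$L_\Pi(S)\le4\bar L_Q(S)+\varepsilon .$$

*There is also a generative prior with $L_\Pi(S)\le\bar L_Q(S)+\varepsilon$ on all sequences in which no feature appears with two different labels.*

*Proof.* We begin with the second statement. Let a symbol be a single label, let $f_\tau(\cdot|x)$ be the point mass at $\tau_x$, and put $W(\tau)=c(S_\tau)$. Then (3.4) is (3.3). If each feature of $S$ has only one label, these labels define an assignment with $f_\tau(S)=1$ and $S_\tau\subseteq S$. Thus $Z_A(S)\ge c(S)$, where $A$ is the set of features of $S$, and Lemma 1 applies.

For the first statement, consider vectors $\mathbf n=(n_y)$ of label counts with finite total $n\ge1$. Call $\mathbf n$ *mixed* if it has at least two nonzero entries. Put

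$$M(\mathbf n)=\frac{n!}{\prod_y n_y!},\qquad N(\mathbf n)=\prod_{y:\,n_y>0}\Big(\frac n{n_y}\Big)^{n_y}.$$

We claim that $N(\mathbf n)\le M(\mathbf n)^2$. For two labels, multiply the inequalities $\binom nk\ge(n/k)^k$ and $\binom nk\ge(n/(n-k))^{n-k}$. In general, split off one label at a time. Both $M$ and $N$ factor into the corresponding two-label quantities.

The symbols are the unit vectors $\mathbf e_y$ and all mixed vectors. A symbol $\mathbf n$ specifies $n_y$ imaginary copies of each label $y$, and the distribution $\mathbf n/n$. Set

$$W(\tau)=c(S_\tau)^4\prod_{x\in A}N(\tau_x).$$

To verify (3.4), fix $\tau$ and a new feature $x$. If $c(S_\tau)=0$, all extensions have weight zero. Otherwise let $\rho(\mathbf n)$ be the factor by which $c(S_\tau)$ changes when labels with counts $\mathbf n$ are added at $x$. We must show that $\sum N(\mathbf n)\rho(\mathbf n)^4\le1$, where the sum is over symbols. Iterating (3.3) gives, for each $n$,

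$$\sum_{\mathbf n\text{ of total }n}M(\mathbf n)\rho(\mathbf n)\le1 .\tag{3.5}$$

Write $\max_y\rho(\mathbf e_y)=1-\delta$. By (3.5), the unit vectors contribute at most $(1-\delta)^3$.

A mixed vector contains a label other than a fixed maximizing one, so $\rho(\mathbf n)\le\delta$. It also has $M(\mathbf n)\ge n$, so $\rho(\mathbf n)\le1/n$ by (3.5). Therefore

$$N(\mathbf n)\rho(\mathbf n)^4\le\big(M(\mathbf n)\rho(\mathbf n)\big)^2\rho(\mathbf n)^2\le M(\mathbf n)\rho(\mathbf n)\min\{\delta,1/n\}^2 .$$

By (3.5) again, the mixed vectors contribute at most

$$\sum_{n\ge2}\min\{\delta,1/n\}^2\le\int_1^\infty\min\{\delta,1/s\}^2\,ds=2\delta-\delta^2 .$$

The total is at most $(1-\delta)^3+2\delta-\delta^2=1-\delta(1-\delta)^2\le1$, which proves (3.4).

Now let $S$ have feature set $A$. Let $\tau_x$ be the vector of label counts at $x$ if that vector is mixed, and $\mathbf e_y$ if $x$ appears only with label $y$. Then $f_\tau(S)=\prod_xN(\tau_x)^{-1}$ and $S_\tau\subseteq S$. Hence

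$$Z_A(S)\ge W(\tau)f_\tau(S)=c(S_\tau)^4\ge c(S)^4,$$

and Lemma 1 completes the proof. ∎

As an application, Theorem 1 carries Banerjee's bound beyond Euclidean space. Suppose the features lie in the unit ball of a norm for which $\frac12\|\cdot\|^2$ is $D^2$-smooth, and let $\|\cdot\|_*$ be the dual norm. Mirror descent with step size $\eta$ and loss gradients $\nabla_t$ satisfies

$$L_Q-L_w\le\frac{\|w\|_*^2}{2\eta}+\frac{\eta D^2}{2}\sum_t\|\nabla_t\|^2.$$

As in [18], $\|\nabla_t\|^2$ is at most the logistic loss in round $t$. Taking $\eta=D^{-2}$ gives $L_Q\le2L_w+D^2\|w\|_*^2$. So one generative prior, not necessarily supported on logistic sources, satisfies

$$L_\Pi(S)\le8L_w(S)+4D^2\|w\|_*^2+\varepsilon$$

for all $w$ and all $S$.

**3.3 Regret Bounds.** When the benchmark is a class of models, the factor multiplying the comparator's loss can be reduced to one.

**Theorem 2** *Let $\mathcal X$ be countable, let $|\mathcal Y|=K<\infty$, and let $\mathcal F$ have minimax regret $R_T$. Put*

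$$U_T=\inf_{m\in\mathbb N,\ m\ge1}\Big\{R_{mT}+\frac{(K-1)T}{m}\Big\}.$$

*For every $T$ and $\varepsilon>0$, some generative prior has regret at most $U_T+\varepsilon$ at horizon $T$. Moreover, a single generative prior has regret at most $U_T+2\log(T+1)+\varepsilon$ at every horizon $T$.*

*Proof.* Fix $m$ and a learner $Q$ with regret at most $R$ at horizon $mT$. The symbols are the strings in $\mathcal Y^m$. If the label $y$ occurs $N_{x,y}$ times in $\tau_x$, set

$$f_\tau(y|x)=\frac{N_{x,y}+1}{m+K},\qquad W(\tau)=c(S_\tau).$$

Applying (3.3) $m$ times gives (3.4).

Let $S$ have length at most $T$ and feature set $A$, and let $f\in\mathcal F$ satisfy $f(S)>0$. Each $S_\tau$ has at most $mT$ examples, so $c(S_\tau)\ge e^{-R}f(S_\tau)$. Let $E$ denote expectation when the imaginary labels are drawn independently from $f$. By Jensen's inequality,

$$\log Z_A(S)\ge-R+\log E f_\tau(S)\ge-R+\sum_{(x,y)\in S}E\log f_\tau(y|x).$$

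A binomial variable $N$ with parameters $m$ and $p>0$ satisfies $E[1/(N+1)]\le1/((m+1)p)$. So for each example of $S$,

$$E\log\frac{f(y|x)}{f_\tau(y|x)}\le\log\frac{m+K}{m+1}\le\frac{K-1}{m}.$$

Thus $-\log Z_A(S)\le L_f(S)+R+(K-1)T/m$. Choose $m$ and $Q$ so that $R+(K-1)T/m\le U_T+\varepsilon/2$, and apply Lemma 1 with $\varepsilon/2$.

For the last statement, add the families constructed for $T=1,2,\dots$ with weights $1/(T(T+1))$. The sum is monotone. Keeping only its $T$-th term costs at most $2\log(T+1)$. ∎

If $R_T=o(T)$, then $\limsup U_T/T\le(K-1)/m$ for every $m$, so $U_T=o(T)$. For two labels, the choice $m=T$ gives $U_T\le R_{T^2}+1$. Hence a regret bound $d\log(eT)$ for any learner yields $2d\log(eT)+1+\varepsilon$ for a prior tuned to the horizon. For fixed $K$ and $R_T=O(T^\alpha)$ with $0<\alpha<1$, the theorem gives $O(T^{2\alpha/(1+\alpha)})$.

## 4 Online Performance of Exponential Family Priors

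The priors of Section 3 choose a label distribution separately at each feature. A logistic source cannot do so, because its scores must respect every linear relation among the features. In this section we enforce those relations by replacing the imaginary labels with Gaussian responses and fitting them by least squares.

Let $\mathcal Y=\{-1,+1\}$. Let $\mathcal W$ be a nonempty set of linear functionals with $|\langle w,x\rangle|\le B$ on $\mathcal X$. Regret is measured against the logistic models with weights in $\mathcal W$. Like a Gaussian prior, our priors may give mass to weights outside $\mathcal W$.

Fix $T$ and $\kappa>0$, and let $\varphi_\kappa$ be the $N(0,\kappa)$ density. For $v\in\mathbb R^A$, define

$$g_A(v)=\sup_{w\in\mathcal W}\prod_{x\in A}\varphi_\kappa(v_x-\langle w,x\rangle).$$

Put $h_A=0$ for $|A|>T$. For $|A|\le T$, define recursively

$$h_A(v)=\max\Big\{g_A(v),\ \sup_{x\notin A}\int h_{A\cup\{x\}}(v,s)\,ds\Big\},\tag{4.6}$$

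where an empty supremum is zero. These functions are lower semicontinuous. They are finite and integrable because $\sup_{|u|\le B}\varphi_\kappa(\cdot-u)$ is. Let $G_T(\kappa)=\log h_\emptyset$.

The quantity $G_T(\kappa)$ is bounded by the regret of any forecaster for Gaussian linear regression. Precisely, suppose a forecaster predicts real responses sequentially, and its joint density $Q$ satisfies $e^GQ\ge g_A$ on every sequence of at most $T$ distinct features. Backward induction in (4.6) gives $h_A\le e^GQ$ for every ordering of $A$. Hence

$$G_T(\kappa)\le G.\tag{4.7}$$

**Theorem 3** *In the setting above, for every $T$, $\kappa>0$ and $\varepsilon>0$, some prior supported on logistic sources has regret at most*

$$G_T(\kappa)+\kappa T/8+\varepsilon$$

*at horizon $T$.*

*Proof.* Let $E_A\subseteq\mathbb R^A$ be the subspace of score vectors $(\langle w,x\rangle)_{x\in A}$, as $w$ ranges over all linear functionals. Let $P_A$ be the orthogonal projection onto it. Let $\pi_A$ be the image under $P_A$ of the measure $h_A(v)\,dv/h_\emptyset$. By (4.6) its mass is at most one. It is supported on logistic models, and

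$$Z_A(S)=\frac1{h_\emptyset}\int \ell_S(P_Av)\,h_A(v)\,dv,\qquad \ell_S(v)=\prod_{(x,y)\in S}\sigma(yv_x).$$

We take $r_A(x)=\kappa P_A(x,x)/8$ and $r=\kappa/8$. The proof uses two facts.

First, $(\log\sigma)''\ge-1/4$. So Jensen's inequality gives, for every centered Gaussian vector $\zeta$,

$$E\,\ell_S(u+\zeta)\ge\ell_S(u)\exp\Big(-\frac18\sum_{(x,y)\in S}E\zeta_x^2\Big).\tag{4.8}$$

Second, the function $h_A(v)e^{|v|^2/(2\kappa)}$ is invariant under translation by $E_A^\perp$. This holds for $g_A$, as one sees by expanding the squares. It is preserved by (4.6), because $z\perp E_A$ implies $(z,0)\perp E_{A\cup\{x\}}$. Consequently, if $v$ has density proportional to $h_A$, then $(I-P_A)v$ has law $N(0,\kappa(I-P_A))$ and is independent of $P_Av$.

We now check monotonicity. Let $A'=A\cup\{x'\}$ with $x'\notin A$, and let $S$ have features in $A$. We may assume $|A'|\le T$. The map $\hat P(v,s)=(P_Av,s)$ is the orthogonal projection of $\mathbb R^{A'}$ onto $E_A\times\mathbb R$, which contains $E_{A'}$. If $v'$ has density proportional to $h_{A'}$, the second fact shows that

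$$\hat Pv'=P_{A'}v'+\zeta,\qquad \zeta\sim N\big(0,\kappa(\hat P-P_{A'})\big),$$

with $\zeta$ independent of $P_{A'}v'$. For $x\in A$ we have $E\zeta_x^2/8=r_A(x)-r_{A'}(x)$. Using (4.6) and then (4.8),

$$Z_A(S)\ge\frac1{h_\emptyset}\int\ell_S(\hat Pv')\,h_{A'}(v')\,dv'\ge Z_{A'}(S)\exp\Big(-\sum_{(x,y)\in S}\big(r_A(x)-r_{A'}(x)\big)\Big).$$

This is (3.2).

Finally, let $|A|\le T$, and let $u\in E_A$ be the score vector of some $w\in\mathcal W$. The function $h_A$ dominates the $N(u,\kappa I)$ density. Applying (4.8) with $\zeta\sim N(0,\kappa P_A)$ gives $\tilde Z_A(S)\ge\ell_S(u)/h_\emptyset$. Lemma 1 completes the proof. ∎

When $\mathcal W$ is a single point, $\pi_A$ is a Zellner $g$-prior [23]. In general, (4.6) enlarges that prior so that it anticipates every feature the adversary may still present.

We next bound $G_T(\kappa)$ in two ways. One uses the minimax regret $R_T$ of the logistic class itself. The other uses the Gaussian version of the sequential complexity of [14],

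$$\Gamma_T=\sup E\sup_{w\in\mathcal W}\sum_{t=1}^T\xi_t\langle w,x_t\rangle .$$

Here the $\xi_t$ are independent standard normal variables, and the outer supremum is over measurable rules choosing $x_t\in\mathcal X$ from $\xi_1,\dots,\xi_{t-1}$.

**Theorem 4** *Let $\mathcal X$ be countable, and suppose $|\langle w,x\rangle|\le B$ for all $w\in\mathcal W$ and $x\in\mathcal X$. For all integers $T,m\ge1$ and every $\varepsilon>0$, some prior supported on logistic sources has regret at most*

$$\min\Big\{R_{mT}+\tfrac32\,T\big(e^{2B}/m\big)^{1/3},\ \ T^{1/3}\Gamma_T^{2/3}\Big\}+\varepsilon$$

*at horizon $T$.*

*Proof.* For the first bound, we turn a logistic learner into a Gaussian forecaster. Given $\tau\in\{-1,+1\}^m$, clip its frequency of $+1$ to $[\sigma(-B),\sigma(B)]$ and apply $\sigma^{-1}$. Call the result $\hat u(\tau)$. On this interval $\sigma^{-1}$ is $4e^B$-Lipschitz. So if the labels are drawn with score $u\in[-B,B]$, then

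$$E(\hat u-u)^2\le\gamma:=4e^{2B}/m .$$

Put $\lambda=\sqrt{\gamma\kappa}$. By the Cauchy–Schwarz inequality,

$$\frac{(v-\hat u)^2}{\kappa+\lambda}\le\frac{(v-u)^2}{\kappa}+\frac{(u-\hat u)^2}{\lambda}.$$

With Jensen's inequality, this gives for every real $v$

$$\log E\,\varphi_{\kappa+\lambda}(v-\hat u)\ge\log\varphi_\kappa(v-u)-\frac{\lambda}{2\kappa}-\frac{\gamma}{2\lambda}=\log\varphi_\kappa(v-u)-\sqrt{\gamma/\kappa}.$$

Let $Q_0$ have logistic regret at most $R$ at horizon $mT$. Define

$$Q(v_1,\dots,v_n)=\sum_{\tau_1,\dots,\tau_n}Q_0(S_\tau)\prod_{t\le n}\varphi_{\kappa+\lambda}\big(v_t-\hat u(\tau_t)\big),$$

where $S_\tau$ presents $x_1,\dots,x_n$ in order, each $x_t$ appearing $m$ times with labels $\tau_t$. Integrating out $v_n$ gives the density for $n-1$, so $Q$ is a sequential forecaster. Now bound $Q_0(S_\tau)$ below by $e^{-R}$ times the likelihood of any $w\in\mathcal W$. By (4.7),

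$$G_T(\kappa)\le R+T\sqrt{\gamma/\kappa}.$$

Let $R$ decrease to $R_{mT}$, take $\kappa=4(e^{2B}/m)^{1/3}$, and apply Theorem 3.

For the second bound, we show that $G_T(\kappa)\le\Gamma_T/\sqrt\kappa$. This is a sequential form of an inequality for the Wills functional [21, 11]. We use the dual form [3] of Talagrand's transportation inequality [20]: for Lipschitz $F:\mathbb R\to\mathbb R$ and standard normal $\xi$,

$$E\exp\Big(\inf_s\big\{F(s)+(\xi-s)^2/2\big\}\Big)\le\exp\big(EF(\xi)\big).\tag{4.9}$$

Put $a_x(w)=\langle w,x\rangle/\sqrt\kappa$. For bounded $\phi:\mathcal W\to\mathbb R$, define

$$V_0(\phi)=\sup_w\phi(w),\qquad V_{k+1}(\phi)=\sup_xE\,V_k(\phi+\xi a_x).$$

By induction, each $V_k$ is monotone, commutes with the addition of constants, and is at least $V_0$. Since $\mathcal X$ is countable, near-maximizers can be chosen measurably, and $V_T(0)=\Gamma_T/\sqrt\kappa$.

Let $\phi(w)=\sum_{x\in A}\log\varphi_\kappa(v_x-\langle w,x\rangle)$. We claim that $\log h_A(v)\le V_{T-|A|}(\phi)$, and argue by backward induction on $|A|$. The first term of (4.6) equals $e^{V_0(\phi)}$, which also settles the case $|A|=T$. For the second term, put $k=T-|A|-1$. The induction hypothesis gives

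$$\int h_{A\cup\{x\}}(v,s)\,ds\le E\exp V_k\big(\phi+\xi a_x-a_x^2/2\big).$$

For every real $s$ we have $\xi a_x-a_x^2/2\le sa_x+(\xi-s)^2/2$. So (4.9), applied to the Lipschitz function $F(s)=V_k(\phi+sa_x)$, bounds the right side by $\exp V_{k+1}(\phi)$. This proves the claim, and the case $A=\emptyset$ gives $G_T(\kappa)\le\Gamma_T/\sqrt\kappa$.

If $\Gamma_T>0$, the choice $\kappa=(4\Gamma_T/T)^{2/3}$ makes $\Gamma_T/\sqrt\kappa+\kappa T/8\le T^{1/3}\Gamma_T^{2/3}$. If $\Gamma_T=0$, take $\kappa$ small. Theorem 3 completes the proof. ∎

For fixed $B$, the first bound shows that exponential family priors have sublinear regret whenever any learner does. With $m=\lceil e^{2B}T^3\rceil$, it shows the same for logarithmic regret. The second bound is convenient for norm balls. For the smooth norms of Section 3.2 and $\|w\|_*\le B$, we have $\Gamma_T\le DB\sqrt T$, so the regret is at most $(DBT)^{2/3}+\varepsilon$ in every dimension.

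The Euclidean bounds of [4, 6, 8] have order $d\log(BT)$ in dimension $d$ and are obtained with discriminative priors. Theorem 4 does not improve them. Its purpose is to cover every learnable weight set with bounded scores, including those on which all discriminative priors fail.

## 5 Discussion

Our priors couple the classifier to the feature distribution, and Theorem 1 loses a constant factor. We now show that neither feature can be removed.

**5.1 Failure of Discriminative Priors.** Under a well-specified conditional model, the features are ancillary for the classifier. Robins and Ritov [15] showed that ignoring an ancillary design can nevertheless prevent uniformly consistent estimation. The following example shows a similar effect in prediction. It uses the class of lines over a finite field, with which Feldman and Xiao [5] separated online learning from pure private learning.

**Theorem 5** *For every $B>0$ there are a countable feature space and a weight set $\mathcal W$, with all scores equal to $\pm B$, such that the following hold for every $T$ and $\varepsilon>0$.*

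*(i) Some prior on logistic sources has regret at most $2\log(T+1)+\varepsilon$ at horizon $T$.*

*(ii) For every discriminative prior $\Pi$, on arbitrary conditional models, some logistic source with $w\in\mathcal W$ gives $E\,L_\Pi(S_T)\ge T\log2-\varepsilon$.*

*Proof.* Take one linearly independent feature for each point of the disjoint union of the planes $\mathbb F_p^2$, with $p$ prime. For each line $\Lambda$ in one of these planes, let $w_\Lambda$ have score $B$ on $\Lambda$ and $-B$ everywhere else.

For (i), we use experts as in [2], one for each set of at most two rounds. An expert predicts the score $-B$ before its first marked round. From that round on, it predicts $B$ exactly at the feature seen in that round. From its second marked round on, it follows the line through the two marked features, if there is a unique such line, and otherwise predicts $-B$.

Given $\Lambda$, mark the first round with a feature on $\Lambda$, and the first with a different feature on $\Lambda$, when these rounds exist. That expert reproduces every score of $w_\Lambda$. There are at most $(T+1)^2$ experts, so averaging their Gaussian likelihoods in (4.7) gives $G_T(\kappa)\le2\log(T+1)$ for every $\kappa$. Apply Theorem 3 with $\kappa$ small.

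For (ii), choose $\Lambda$ uniformly among the $p(p+1)$ lines of $\mathbb F_p^2$. Let $\mu$ spread half its mass uniformly on $\Lambda$ and half uniformly on the rest of that plane. Draw labels from $w_\Lambda$.

Fix a conditional model $f$. Let $\Delta$ be the mean of $f(+1|\cdot)$ on $\Lambda$ minus its mean on the rest of the plane. Given $\Lambda$, one example satisfies

$$E f(y|x)=(1+\beta\Delta)/2,\qquad \beta=2\sigma(B)-1 .$$

Let $b$ be $f(+1|\cdot)$ minus its mean on the plane. Each point lies on $p+1$ lines, and two distinct points lie on exactly one. Therefore

$$\sum_\Lambda\Big(\sum_{x\in\Lambda}b(x)\Big)^2=p\sum_xb(x)^2\le p^3/4 .$$

Since $\Delta=(p-1)^{-1}\sum_{x\in\Lambda}b(x)$, it follows that $E\Delta^2\le1/p$. As $|\Delta|\le1$,

$$E f(S_T)=2^{-T}E(1+\beta\Delta)^T\le2^{-T}\big(1+2^TE|\Delta|\big)\le2^{-T}\big(1+2^Tp^{-1/2}\big).$$

Integrating over $f$ and applying Jensen's inequality gives $E\,L_\Pi(S_T)\ge T\log2-2^Tp^{-1/2}$. Take $p$ large, and a line for which the expected loss is at least this average. ∎

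The true model has expected loss $TH(\sigma(B))$, where $H$ is the binary entropy. So every discriminative prior has linear regret, even if it is chosen with knowledge of $T$.

Mixing the experts over horizons gives one learner with $E\,\bar L_Q(S_T)\le TH(\sigma(B))+4\log(T+1)$ for all $T$. Since $H(\sigma(B))\to0$ as $B\to\infty$, Theorem 1 fails for discriminative priors with any factor in place of four.

**5.2 The Moment Viewpoint.** The integrals in (2.1) are moments of a positive measure. They therefore obey the positivity constraints of the exponentially convex functions discussed in [1]. The simplest such constraint is that two labels at the same feature cannot be negatively correlated. A general learner is under no such restriction.

**Theorem 6** *Let $\mathcal X$ be countably infinite and $\mathcal Y=\{-1,+1\}$. There is a learner $Q$ such that, for every generative prior $\Pi$ and every $n$, some sequence $S$ of length $2n$ satisfies*

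$$\bar L_Q(S)=n\log2,\qquad L_\Pi(S)\ge2n\log2 .$$

*Proof.* Let $Q$ predict $1/2$ at a new feature. At an old feature, let it predict with certainty the opposite of the last label seen there. If $S$ contains $n$ features, each once with each label, then $Q$ loses $n\log2$ on every ordering.

We build such a sequence by presenting each new feature $x$ twice in a row. If a prediction of $\Pi$ is undefined for one of the two label orders, choose that order. Otherwise, let $a$ be the probability that $\Pi$ gives to $+1$ in the first of the two rounds.

Reweight $\Pi$ by the joint likelihood of the earlier examples and by $\mu(x)^2$, and normalize. Under this measure put $F=f(+1|x)$ and $b=EF$. By (2.1), the orders $(+1,-1)$ and $(-1,+1)$ receive probabilities

$$a\,\frac{E[F(1-F)]}{b}\qquad\text{and}\qquad(1-a)\,\frac{E[F(1-F)]}{1-b}.$$

Since $E[F(1-F)]\le b(1-b)$, their product is at most $a(1-a)b(1-b)\le1/16$. So one order has probability at most $1/4$. Choosing it for each of the $n$ features proves the claim. ∎

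## 6 Conclusion

Logistic regression leaves the feature distribution unspecified, and this is usually counted in its favor. For a Bayesian predictor, the independence behind that convenience can be the difference between logarithmic and linear regret. Once it is dropped, Bayes' rule for i.i.d. sources on a countable feature space attains every achievable order-independent log-loss bound up to a constant factor. With finitely many labels it learns every class that can be learned online. For binary logistic classes with bounded scores and a given horizon, the prior can stay within the exponential family models.

Two questions remain open. The first concerns sharpness. The best factor in Theorem 1 lies between two and four, and we do not know whether the passage from $T^\alpha$ to $T^{2\alpha/(1+\alpha)}$ in Theorem 2 is necessary. By the second part of Theorem 1, any obstruction must involve features that recur with different labels. The second concerns computation. Our priors are defined through worst orderings and backward induction, and it would be useful to identify classes for which their predictions can be computed efficiently.
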